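\documentclass[12pt,a4paper]{article}
\usepackage[cm]{fullpage}
\usepackage{times,amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Bes}{\mathcal{J}}
\title{\LARGE\bf The Closed-Loop Cost of Basis Function Approximations Arising in Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-shift invariant basis functions $\tau$ yield an upper and a lower approximation of the constrained linear quadratic regulator problem. This article asks how much of the suboptimality of the upper approximation is recovered by solving it anew every $\delta$ time units on the nominal, controllable plant. For a fixed basis, the steps at which the closed loop stays strictly inside the constraints and away from the boundary of the feasible set recover only $O(\delta)$ in total. For growing bases with poles in a compact subset of the open left half-plane and $\delta|\tau(0)|^2\to a$, the fraction that remains tends to $\Bes_0(2\sqrt a)^2+\Bes_1(2\sqrt a)^2$, where $\Bes_0,\Bes_1$ are Bessel functions. This limit does not depend on the plant, and it increases as sampling gets faster. It is proved in two cases: without constraints, and when the suboptimality is caused solely by one barely active input constraint. Without constraints, the lower approximation, used as a controller, recovers everything in the same limit.
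\end{abstract}

\section{Introduction}
Model predictive control (MPC) solves an approximate optimal control problem, applies the beginning of the solution, and then plans again. Muehlebach and D'Andrea \cite{ACC} proposed an approximation that keeps the infinite horizon and restricts the trajectories to the span of $s$ time-shift invariant basis functions. Its cost $J_s$ lies above the optimal cost $J_\infty$. In \cite{Notes} they added a second approximation, whose cost $\tilde J_s$ lies below $J_\infty$ and serves as a certificate, and studied the convergence of both; see also \cite{Notes2}. These costs refer to a single plan. The shift argument places the cost of the closed loop between $J_\infty$ and $J_s$, and simulations of a discrete-time variant are reported in \cite{Robotics}. We are not aware of a result that locates it within this interval.

The theory of standard MPC suggests that it should be close to $J_\infty$. Suboptimality estimates are given in \cite{GR}. Replanning can be viewed as a Newton step \cite{Bertsekas}, and for unconstrained discrete-time problems the closed-loop error is at most quadratic in the error of the cost-to-go \cite{Li}. The continuous-time bounds of \cite{BP} improve when the sampling time is reduced, within their range of validity.

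We show that the approximation of \cite{ACC} behaves differently. Its trajectories can be shifted backward as well as forward in time, so the next plan was essentially available already. Under arbitrary convex constraints, fast replanning therefore gains nothing while the closed loop stays strictly inside the constraints and away from the boundary of the feasible set. We then determine the asymptotic gain for large bases with poles in a compact set, such as Laguerre functions. This is done in two opposite cases: there are no constraints, or the basis solves the unconstrained problem exactly and one input constraint is barely active. In both cases the recovered fraction of $J_s-J_\infty$ is $1-\Bes_0^2-\Bes_1^2$, the function known in optics as Rayleigh's encircled energy \cite[Sec.~8.5.2]{BW}. Finally, in the absence of constraints, it is the second approximation that squares the error under fast sampling.

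Some of the tools are known. The description of the basis by an all-pass filter is standard \cite{HVW}. The open-loop formulas of Prop.~\ref{P:open} are close to the interpretation of ADI iterations as projected control problems in \cite{MOR}. The step response of the filter is a M\"untz--Legendre polynomial in $e^{-t}$ \cite{BEZ}, whose Bessel limit for real exponents is studied in \cite{Stef}. The versions needed here are proved below.

\section{Problem Formulation}
Let $(A,B)$ be controllable, and let $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ be closed convex sets with $0$ in their interiors. The underlying problem is
\begin{equation}\label{eq:inf}
J_\infty(x_0):=\inf\ \tfrac12\|x\|^2+\tfrac12\|u\|^2\quad\text{s.t.}\quad \dot x=Ax+Bu,\ \ x(0)=x_0,\ \ x(t)\in\mathcal X,\ \ u(t)\in\mathcal U\ \ \forall t\ge0.
\end{equation}
Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ belong to $L^2(0,\infty)$. We write $\|\cdot\|_I$ for the $L^2$-norm on an interval $I$, $\|\cdot\|_\delta$ if $I=[0,\delta]$, and $|\cdot|$ for the Euclidean and the induced matrix norm. The shift is $(S_rf)(t):=f(t+r)$.

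As in \cite{Notes}, the real basis functions $\tau=(\tau_1,\dots,\tau_s)$ satisfy two assumptions:
\begin{itemize}
\item[A1)] They are orthonormal.
\item[A2)] $\dot\tau=M\tau$, where the eigenvalues $-\lambda_1,\dots,-\lambda_s$ of $M$ lie in the open left half-plane.
\end{itemize}
Their span is denoted by $V$ and the orthogonal projection onto $V$ by $\Pi$. We set
\begin{equation*}
b(t):=\tau(0)\T\tau(t),\qquad \kappa(t):=|\tau(t)|^2,\qquad \kappa_0:=\kappa(0),
\end{equation*}
so that $\langle b,f\rangle=f(0)$ for $f\in V$ and $\|b\|^2=\kappa_0$. Let $P$ be the positive definite solution of $A\T P+PA-PBB\T P+I=0$, and let $K:=B\T P$ and $F:=A-BK$.

\subsection{Resulting closed loops}
The first approximation is
\begin{equation}\label{eq:up}
J_s(x_0):=\inf\ \tfrac12\|\tilde x\|^2+\tfrac12\|\tilde u\|^2\quad\text{s.t.}\quad(\tilde x,\tilde u)\in V^{n+m}\text{ is feasible for \eqref{eq:inf}}.
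\end{equation}
This is the problem of \cite{Notes} with the largest constraint sets admitted there. The function $J_s$ is convex, and where it is finite there is a unique minimizer, called the plan. The second approximation is used here only without constraints. Multiplying its Galerkin condition by $\tau(t)\T$ brings it to the form
\begin{equation}\label{eq:low}
\tilde J_s(x_0):=\min_{(\tilde x,\tilde u)\in V^{n+m}}\ \tfrac12\|\tilde x\|^2+\tfrac12\|\tilde u\|^2\quad\text{s.t.}\quad\dot{\tilde x}=A\tilde x+B\tilde u+b\,(x_0-\tilde x(0)).
\end{equation}
The projection of the minimizer of \eqref{eq:inf} is feasible for \eqref{eq:low}, see \cite{Notes}.

Let $\delta>0$ be the sampling time. At $t_k:=k\delta$, problem \eqref{eq:up} is solved for the current state $x_k$, and the input $u(t_k+t)=\tilde u(t)$, $0\le t<\delta$, is applied to $\dot x=Ax+Bu$. Let $c_k$ be the cost incurred during this step. The plan shifted by $\delta$ is feasible for $x_{k+1}$, so the \emph{gain} from replanning,
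\begin{equation*}
g_k:=J_s(x_k)-c_k-J_s(x_{k+1}),
\end{equation*}
is nonnegative. The closed-loop cost $J_s^\delta:=\sum_kc_k$ thus satisfies $J_\infty\le J_s^\delta\le J_s$, where the argument $x_0$ is omitted. Using the input of \eqref{eq:low} instead gives a closed-loop cost $\tilde J_s^\delta$. If $J_\infty<J_s<\infty$, the fractions of the gap that remain are
\begin{equation*}
R:=\frac{J_s^\delta-J_\infty}{J_s-J_\infty},\qquad \tilde R:=\frac{\tilde J_s^\delta-J_\infty}{J_s-J_\infty}.
\end{equation*}
They will be compared with a number $\rho$ that depends only on the basis and on $\delta$, and with a function $\Phi$:
\begin{equation*}
\sigma(t):=1-\int_0^tb(r)\dd r,\qquad \rho:=\frac1\delta\|\sigma\|_\delta^2,\qquad \Phi(a):=\Bes_0(2\sqrt a)^2+\Bes_1(2\sqrt a)^2,
\end{equation*}
where $\Bes_0$ and $\Bes_1$ are Bessel functions of the first kind.

Limits $s\to\infty$ are taken along a sequence of bases with the following property:
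\begin{itemize}
\item[A3)] All $\lambda_j$ lie in a compact subset of the open right half-plane that does not depend on $s$.
\end{itemize}
An example is given by the Laguerre functions, which span $e^{-\lambda t},te^{-\lambda t},\dots,t^{s-1}e^{-\lambda t}$ and have $\kappa_0=2s\lambda$. The case of a barely active input constraint is described as follows:
\begin{itemize}
\item[G1)] $\mathcal X=\mathbb R^n$, and $\mathcal U$ is defined by finitely many linear inequalities.
\item[G2)] $V$ contains the entries of $e^{Ft}$.
\item[G3)] $x_0=(1+\eta)\bar x$ with $\eta>0$. The input $\bar u(t):=-Ke^{Ft}\bar x$ lies in the interior of $\mathcal U$ for all $t\geq0$ except for one time $T>0$, at which exactly one inequality is active.
\end{itemize}
Assumption G2) can be met by adding at most $n$ functions to any basis. It makes \eqref{eq:up} exact in the absence of constraints, so that the gap is due to the constraint alone.

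\section{Main results}
Given a set $\Omega$, we call step $k$ \emph{free} if $x_k\in\Omega$ and the plan lies in the interior of $\mathcal X\times\mathcal U$ for $0\le t\le\delta$. The plan may touch the constraints at any later time.

\begin{theorem}\label{T:main}
Let Assumptions A1) and A2) hold, and let $0<\delta\le1$.\\
1) Fix the basis, an initial state with $J_s(x_0)<\infty$, and a compact set $\Omega\ni0$ in the interior of $\{J_s<\infty\}$. There is a constant $C$, independent of $\delta$ and $k$, such that every free step satisfies
\begin{equation*}
g_k\le C(e^{\kappa_0\delta}-1)\,c_k .
\end{equation*}
The free steps thus gain $O(\delta)$ in total. If all steps are free for all small $\delta$, then $J_s^\delta\to J_s$ as $\delta\to0$.\\
2) Let $\mathcal X=\mathbb R^n$ and $\mathcal U=\mathbb R^m$. There are $\epsilon_0,C>0$, depending only on $(A,B)$, with the following property. If $J_s\le(1+\epsilon)J_\infty$ on $\mathbb R^n$ with $\epsilon\le\epsilon_0$, then for every $x_0$ with $J_s>J_\infty$
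\begin{equation*}
\big|\sqrt R-\sqrt\rho\,\big|\le C(\sqrt\epsilon+\delta\sqrt\rho),\qquad \sqrt{\tilde R}\le C(\sqrt\epsilon+\delta\sqrt\rho).
\end{equation*}
3) Let Assumption A3) hold, and let $s\to\infty$ and $\kappa_0\delta\to a\in[0,\infty)$. If $\mathcal X=\mathbb R^n$ and $\mathcal U=\mathbb R^m$, then $R\to\Phi(a)$ and $\tilde R\to0$, uniformly over the $x_0$ with $J_s>J_\infty$. If instead Assumptions G1)--G3) hold, then
\begin{equation*}
\lim_{s\to\infty}\ \limsup_{\eta\downarrow0}\ |R-\Phi(a)|=0 .
\end{equation*}
\end{theorem}

Since $(\Bes_0^2+\Bes_1^2)'(r)=-2\Bes_1(r)^2/r$, the function $\Phi$ decreases strictly from $\Phi(0)=1$ to $0$, with $\Phi(1)\approx0.38$. In the setting of 3), faster sampling is therefore worse. In the setting of 2), letting $\delta\to0$ leaves the entire gap for the first approximation, and a relative error of at most $C^2\epsilon^2$ for the second.

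The proofs rely on the following causal filter and its adjoint, which act componentwise on vectors:
\begin{equation*}
(\A f)(t):=f(t)-\int_0^tb(t-r)f(r)\dd r,\qquad (\A^*f)(t)=f(t)-\int_0^\infty b(r)f(t+r)\dd r .
\end{equation*}
The step response of $\A$ is $\sigma$, and $\A^*$ commutes with shifts and with differentiation. The value of $C$ may change from line to line.

\begin{proposition}\label{P:filter}
We have $\dot\kappa=-b^2$, $\kappa_0=2\sum_j\lambda_j$, and $\Pi=I-\A\A^*$. Moreover, for any $\delta>0$,
\begin{align}
\tau(t)\T\tau(r)&=b(r-t)-\int_0^tb(t-t')\,b(r-t')\dd t', && 0\le t\le r,\label{eq:ker}\\
\|\A f\|_\delta^2&=\|f\|_\delta^2-\Big|\int_0^\delta\tau(\delta-t)f(t)\dd t\Big|^2, && f\in L^2(0,\delta),\label{eq:energy}\\
\|f\|_\delta^2&\le(e^{\kappa_0\delta}-1)\|f\|_{[\delta,\infty)}^2, && f\in V,\label{eq:back}\\
\beta(\zeta)&:=1-\int_0^\infty b(t)e^{-\zeta t}\dd t=\prod_{j=1}^s\frac{\zeta-\lambda_j}{\zeta+\lambda_j}, && \operatorname{Re}\zeta\ge0.\label{eq:beta}
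\end{align}
In particular, $\A$ and $\A^*$ are contractions, $\ker\A^*=V$, and $\rho\le1$.
\end{proposition}
\begin{proof}
As noted in \cite{Notes}, integration by parts gives $M+M\T=-\tau(0)\tau(0)\T$. This yields $\dot\kappa=-b^2$ and, by taking traces, the value of $\kappa_0$. It also shows that $\tau(t-t')\T\tau(r-t')$ has the derivative $b(t-t')b(r-t')$ with respect to $t'$, which proves \eqref{eq:ker}. The two sides of \eqref{eq:ker} are the kernels of the symmetric operators $\Pi$ and $I-\A\A^*$.

The function $\varphi(t):=\int_0^t\tau(t-r)f(r)\dd r$ satisfies $\dot\varphi=M\varphi+\tau(0)f$ and $\A f=f-\tau(0)\T\varphi$. Hence $|\varphi|^2$ has the derivative $f^2-(\A f)^2$, which gives \eqref{eq:energy}. For $f\in V$, the function $E(t):=\|S_tf\|^2$ satisfies $-\dot E=\langle b,S_tf\rangle^2\le\kappa_0E$, which gives \eqref{eq:back}. Finally, $\beta(\zeta)=1-\tau(0)\T(\zeta I-M)^{-1}\tau(0)=\det(\zeta I+M\T)/\det(\zeta I-M)$.
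\end{proof}

We first treat general constraints. The gain is bounded by shifting the new plan backward and using it as a variation of the old one. This parallels the classical derivation of the constancy of the Hamiltonian from time translations.

\begin{proposition}\label{P:gain}
Let the plan $z=(\tilde x,\tilde u)$ at $x_k$ lie in the interior of $\mathcal X\times\mathcal U$ on $[0,\delta]$. Let $p$ solve $\dot p=-\tilde x-A\T p$, where $p(0)$ is a subgradient of $J_s$ at $x_k$. Then
\begin{equation}\label{eq:gain}
g_k\le\tfrac12(e^{\kappa_0\delta}-1)\,\|\tilde u+B\T p\|_\delta^2 .
\end{equation}
Consequently, part 1) of Thm.~\ref{T:main} holds.
\end{proposition}
\begin{proof}
Extend the elements of $V$ to negative times by $\tau(t)=e^{Mt}\tau(0)$. Let $z^+$ be the plan at $x_{k+1}$ and set $\Delta=(\Delta_x,\Delta_u):=z^+(\cdot-\delta)-z$. Then $\Delta\in V^{n+m}$, $\Delta_x(\delta)=0$, and $\Delta$ satisfies the dynamics at all times by analyticity. For small $\vartheta>0$, the trajectory $z+\vartheta\Delta$ respects the constraints: on $[0,\delta]$ by assumption, and on $[\delta,\infty)$ by convexity. Its cost is therefore at least $J_s(x_k)+\vartheta p(0)\T\Delta_x(0)$. Letting $\vartheta\to0$ gives $\langle z,\Delta\rangle\ge p(0)\T\Delta_x(0)$. It follows that
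\begin{align*}
g_k=\tfrac12\|z\|^2_{[\delta,\infty)}-\tfrac12\|z+\Delta\|^2_{[\delta,\infty)}
&\le\int_0^\delta z\T\Delta\dd t-p(0)\T\Delta_x(0)-\tfrac12\|\Delta\|^2_{[\delta,\infty)}\\
&=\int_0^\delta(\tilde u+B\T p)\T\Delta_u\dd t-\tfrac12\|\Delta\|^2_{[\delta,\infty)},
\end{align*}
where the derivative of $p\T\Delta_x$ was integrated over $[0,\delta]$. The Cauchy--Schwarz inequality, \eqref{eq:back}, and maximization over $\|\Delta\|_{[\delta,\infty)}$ prove \eqref{eq:gain}.

For part 1), note that $J_s$ is bounded near $0$ and that $J_s(\vartheta x)\le\vartheta^2J_s(x)$ for $0<\vartheta\le1$. Hence $0\le J_s(x)\le C|x|^2$ near $0$, and by convexity the subgradients there are bounded by $C|x|$. They are also bounded on $\Omega$, so $|p(0)|\le C|x_k|$ at every free step. Squaring $x_k=e^{-At}\tilde x(t)-\int_0^te^{-Ar}B\tilde u(r)\dd r$ and integrating over $[0,\delta]$ gives
\begin{equation}\label{eq:stage}
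\delta|x_k|^2\le Cc_k .
\end{equation}
Thus $\|\tilde u+B\T p\|_\delta^2\le Cc_k$, which proves the bound on $g_k$. Since $\sum_kc_k\le J_s(x_0)$, \eqref{eq:stage} implies $x_k\to0$. Therefore $J_s(x_k)\to0$ and $J_s-J_s^\delta=\sum_kg_k$.
\end{proof}

The restriction to free steps is necessary. Take $\dot x=u$, $|u|\le1$, $V=\operatorname{span}(e^{-t},te^{-t})$, and $1<x_0\le2$. The plan is $\tilde u=-(1+(x_0-1)t)e^{-t}$, and
\begin{equation*}
J_s=\tfrac12x_0^2+\tfrac14(x_0-1)^2>\tfrac12x_0^2+\tfrac16(x_0-1)^3=J_\infty .
\end{equation*}
The closed loop applies $-\min(x,1)+O(\delta)$, and exactly $-x$ once $x_k\le1$. Hence $J_s^\delta\to J_\infty$, and the saturated steps recover the whole gap.

The constant in part 1) depends on the basis. For input constraints this dependence can be removed, and the gain can be measured against the accuracy of the approximation.

\begin{proposition}\label{P:uniform}
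Let $\mathcal X=\mathbb R^n$, $\bar J,d>0$, and $0<\epsilon,\delta\le1$. Suppose that $J_s\le(1+\epsilon)J_\infty$ on $\{J_\infty\le2\bar J\}$ and that $J_s(x_0)\le\bar J$. Then the steps during which the applied input has distance at least $d$ from the boundary of $\mathcal U$ gain at most
$C(e^{\kappa_0\delta}-1)\,\epsilon J_\infty(x_0)$ in total, where $C$ depends only on $A,B,\mathcal U,\bar J,d$.
\end{proposition}
\begin{proof}
All $x_k$ lie in the bounded set $\Omega:=\{J_\infty\le\bar J\}$. On a small sublevel set of $x\T Px$, the feedback $-Kx$ is optimal and takes values in $\frac12\mathcal U$. Every optimal trajectory from $\Omega$ enters this set by a common time $T_0$, since its cost is at most $\bar J$. For $|h|\le h_0$ with $h_0$ small, we may add to it, with either sign, the trajectory that starts at $h$, has zero input until $T_0$, and uses $-Kx$ afterwards. This shows that
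\begin{equation*}
J_\infty(x+h)+J_\infty(x-h)\le2J_\infty(x)+C|h|^2,\qquad x\in\Omega,\ |h|\le h_0 .
\end{equation*}
By convexity and nonnegativity, $J_\infty$ is differentiable on $\Omega$ with a bounded gradient, and its first-order Taylor remainder is at most $C|h|^2$. Reduce $h_0$ so that $J_\infty(x+h)\le2\bar J$. Since $J_\infty\le C|\cdot|^2$ on $\{J_\infty\le2\bar J\}$, a subgradient $p(0)$ of $J_s$ at $x_k$ satisfies
\begin{equation*}
p(0)\T h\le J_s(x_k+h)-J_\infty(x_k)\le\nabla J_\infty(x_k)\T h+C|h|^2+C\epsilon|x_k+h|^2 .
\end{equation*}
Taking $|h|$ to be a small multiple of $\sqrt\epsilon|x_k|$ gives $|p(0)-\nabla J_\infty(x_k)|\le C\sqrt\epsilon|x_k|$. (If $x_k=0$, then $g_k=0$.)

Let $z^*=(x^*,u^*)$ be the minimizer of \eqref{eq:inf} at $x_k$. The maximum principle on $[0,\delta]$ with terminal cost $J_\infty$ provides $p^*$ with $\dot p^*=-x^*-A\T p^*$ and $p^*(\delta)=\nabla J_\infty(x^*(\delta))$, such that $\nu:=-u^*-B\T p^*$ is normal to $\mathcal U$ at $u^*$. By convexity, $p^*(0)=\nabla J_\infty(x_k)$. Also $|\nu|\le|B\T p^*|\le C$. For the steps in question, the gradient inequality at $x^*(\delta)$ and integration by parts give
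\begin{equation*}
l_k:=c_k+J_\infty(x_{k+1})-J_\infty(x_k)\ge\tfrac12\|z-z^*\|_\delta^2+\int_0^\delta\nu\T(u^*-\tilde u)\dd t\ge\tfrac12\|z-z^*\|_\delta^2+d\int_0^\delta|\nu|\dd t .
\end{equation*}
From $\tilde u+B\T p=(\tilde u-u^*)-\nu+B\T(p-p^*)$ and \eqref{eq:stage} we obtain $\|\tilde u+B\T p\|_\delta^2\le C(l_k+\epsilon c_k)$. The numbers $l_k$ are nonnegative for all steps, and their sum is at most $J_s(x_0)-J_\infty(x_0)\le\epsilon J_\infty(x_0)$. Since $\sum_kc_k\le2J_\infty(x_0)$, the claim follows from \eqref{eq:gain}.
\end{proof}

To determine the gain, we solve both approximations explicitly. With $v:=u+Kx$, the dynamics read $\dot x=Fx+Bv$, and completing the square gives
\begin{equation}\label{eq:square}
\tfrac12\|x\|^2+\tfrac12\|u\|^2=\tfrac12x_0\T Px_0+\tfrac12\|v\|^2\qquad\text{for all }v\in L^2 .
\end{equation}
Let $W\succ0$ solve $FW+WF\T=-BB\T$, and define
\begin{equation*}
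H(t):=\int_0^\infty b(t+r)e^{Fr}\dd r,\qquad\Theta:=I-H(0)=\beta(-F),\qquad W_s:=\int_0^\infty HBB\T H\T\dd t .
\end{equation*}
The entries of $H$ lie in $V$, the matrices $H(t)$ and $\Theta$ commute with $F$, and $\dot H=-bI-FH$.

\begin{proposition}\label{P:open}
We have $W_s=W-\Theta W\Theta\T$. If $f\in V^n$ and $\dot x=Fx+f$, then
\begin{equation}\label{eq:member}
x\in V^n\quad\Longleftrightarrow\quad\int_0^\infty Hf\dd t=\Theta x(0).
\end{equation}
Now let $\mathcal X=\mathbb R^n$, $\mathcal U=\mathbb R^m$, and $y:=\Theta x_0$. If $W_s$ is invertible, the minimizer of \eqref{eq:up} satisfies
\begin{equation}\label{eq:upsol}
v=B\T H\T W_s^{-1}y,\qquad J_s-J_\infty=\tfrac12y\T W_s^{-1}y .
\end{equation}
The minimizer of \eqref{eq:low} satisfies $\tilde u=-B\T\tilde p$ and $\dot{\tilde p}=-\tilde x-A\T\tilde p$ for some $\tilde p\in V^n$. With $\xi_0:=x_0-\tilde x(0)$,
\begin{equation}\label{eq:lowsol}
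P\xi_0=(P^{-1}-W_s)^{-1}y,\qquad\tilde p(0)-Px_0=-\Theta\T P\xi_0,
\end{equation}
where $P^{-1}-W_s\succeq P^{-1}-W\succ0$.
\end{proposition}
\begin{proof}
The derivative of $HWH\T$ is $HBB\T H\T-b(WH\T+HW)$. Integrating it and using $\int_0^\infty bH\dd t=H(0)$ gives the formula for $W_s$. In \eqref{eq:member}, we have $\A^*f=0$, so $\A^*x$ solves the homogeneous equation with matrix $F$. By variation of constants, its initial value is $\Theta x(0)-\int_0^\infty Hf\dd t$. Since $\ker\A^*=V$, \eqref{eq:member} follows. By \eqref{eq:square}, problem \eqref{eq:up} now amounts to minimizing $\|v\|$ over $v\in V^m$ subject to $\int_0^\infty HBv\dd t=y$, which gives \eqref{eq:upsol}.

The equations for $\tilde p$ are the Lagrange conditions of \eqref{eq:low}. The Riccati equation reads $F\T P=-PA-I$. Hence $\chi:=\tilde p-P\tilde x$ satisfies $\dot\chi=-F\T\chi-bP\xi_0$, whose only bounded solution is $\chi=H\T P\xi_0$. At $t=0$ this is the second formula of \eqref{eq:lowsol}. Applying \eqref{eq:member} to $\dot{\tilde x}=F\tilde x-BB\T\chi+b\xi_0$ gives $\Theta(x_0-\xi_0)=-W_sP\xi_0+(I-\Theta)\xi_0$, which is the first formula. Finally, $Y:=P^{-1}-W$ solves $FY+YF\T=-P^{-2}$ and is thus positive definite.
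\end{proof}

For $\dot x=u$, the initial inputs of the two approximations are $-\frac{1-\Theta}{1+\Theta}x_0$ and $-\frac{1-\Theta^2}{1+\Theta^2}x_0$. Laguerre functions have $\Theta=(\frac{1-\lambda}{1+\lambda})^s$. In this example, the second approximation with $s$ functions thus starts like the first with $2s$ functions. We next follow the closed loops for a general plant.

\begin{proposition}\label{P:closed}
Part 2) of Thm.~\ref{T:main} holds.
\end{proposition}
\begin{proof}
All constants depend only on $(A,B)$. Let $\theta:=|\Theta|$. The constraint $\int_0^\infty HBv\dd t=\Theta x_0$ implies $|\Theta x_0|^2\le|W|\,\|v\|^2\le\epsilon|W|\,x_0\T Px_0$ for the plan at any $x_0$. Hence $\theta\le C\sqrt\epsilon$, and $W_s^{-1}=W^{-1}+O(\theta^2)$ if $\epsilon_0$ is small. Set $\mu:=\theta+\delta\sqrt\rho$.

The matrix $E:=H-\sigma I$ satisfies $\dot E=-FE-\sigma F$ and $E(0)=-\Theta$. Since $\int_0^\delta|\sigma|\dd t\le\delta\sqrt\rho$,
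\begin{equation}\label{eq:H}
|H(t)-\sigma(t)I|\le C\mu,\qquad0\le t\le\delta .
\end{equation}
Let $y_k:=\Theta x_k$, and let $v_k(t)$ be the value of $v=u+Kx$ at time $t_k+t$. For the first approximation, \eqref{eq:upsol} and \eqref{eq:H} give
\begin{equation}\label{eq:step1}
\|v_k-\sigma B\T W^{-1}y_k\|_\delta\le C\mu\sqrt\delta\,|y_k| .
\end{equation}
For the second approximation, the state $x$ of the plant differs from the prediction $\tilde x$. Within step $k$, the functions $\xi:=x-\tilde x$ and $q:=\tilde p-Px$ satisfy
\begin{equation*}
\dot\xi=A\xi-b\,\xi(0),\qquad\dot q=\xi-F\T q,\qquad v_k=-B\T q .
\end{equation*}
By \eqref{eq:lowsol}, $|\xi(0)|\le C|y_k|$ and $|q(0)|\le C\theta|y_k|$. The difference $\xi-\sigma\xi(0)$ starts at zero and is driven by $\sigma A\xi(0)$. Hence $\int_0^\delta|\xi|\dd t\le C\delta\sqrt\rho\,|y_k|$, and therefore
\begin{equation}\label{eq:step2}
\|v_k\|_\delta\le C\mu\sqrt\delta\,|y_k| .
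\end{equation}

In both closed loops, $y(t):=\Theta x(t)$ satisfies $\dot y=Fy+\Theta Bv$, and $\|v_k\|_\delta\le C\sqrt\delta|y_k|$. Thus $|y_{k+1}-e^{F\delta}y_k|\le C\theta\delta|y_k|$. In the norm induced by $P$, the matrix $e^{Ft}$ has norm at most $e^{-2\alpha t}$ for some $\alpha>0$. For small $\epsilon_0$ it follows that $|y_k|\le Ce^{-\alpha k\delta}|y_0|$. Consequently $\delta\sum_k|y_k|^2\le C|y_0|^2$ and $\|v\|\le C|y_0|$, so \eqref{eq:square} applies. Note that
\begin{equation}\label{eq:gap}
2(J_s-J_\infty)=(1+O(\theta^2))\,y_0\T W^{-1}y_0 .
\end{equation}
For the second approximation, \eqref{eq:step2} gives $\|v\|\le C\mu|y_0|$, which is the bound on $\tilde R$.

For the first approximation, let $\bar y$ equal $y_k$ on $[t_k,t_{k+1})$. By \eqref{eq:step1},
\begin{equation*}
\|v\|=\sqrt\rho\,\|B\T W^{-1}\bar y\|+O(\mu|y_0|).
\end{equation*}
We have $\|\bar y-y\|\le\delta\|\dot y\|\le C\delta|y_0|$ and $\|y-e^{F\cdot}y_0\|\le C\theta|y_0|$. Moreover, $\|B\T W^{-1}e^{F\cdot}y_0\|^2=y_0\T W^{-1}y_0$, because $W^{-1}F+F\T W^{-1}=-W^{-1}BB\T W^{-1}$. Hence $\|v\|=(\rho\,y_0\T W^{-1}y_0)^{1/2}+O(\mu|y_0|)$. Together with \eqref{eq:gap}, this is the bound on $R$.
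\end{proof}

The passage to large bases uses the following limits.

\begin{proposition}\label{P:limits}
Let Assumption A3) hold, and let $s\to\infty$ and $\kappa_0\delta\to a\in[0,\infty)$. Then $\kappa_0$ is of exact order $s$, and
\begin{equation*}
\Theta\to0,\qquad\rho\to\Phi(a),\qquad\|t\dot b\|=O(s),\qquad\frac{\kappa(t)}{\sqrt{\kappa_0}}\to\frac1{\pi\sqrt t}\ \ \text{locally uniformly in }t>0 .
\end{equation*}
\end{proposition}
\begin{proof}
The order of $\kappa_0$ follows from $\kappa_0=2\sum_j\operatorname{Re}\lambda_j$. The $\lambda_j$ are closed under conjugation, so
\begin{equation}\label{eq:mod}
|\beta(\zeta)|^2=\prod_j\Big(1-\frac{4\operatorname{Re}\zeta\operatorname{Re}\lambda_j}{|\zeta+\lambda_j|^2}\Big).
\end{equation}
Thus $\beta\to0$ locally uniformly in the open right half-plane, and $\Theta=\beta(-F)\to0$ by Cauchy's formula.

The Laplace transform of $\sigma$ is the rational function $\beta(\zeta)/\zeta$. By \eqref{eq:beta}, $\beta(\kappa_0\zeta)=\exp(-1/\zeta+O(s^{-2}))$ on $|\zeta|=1$, and for large $s$ all its poles lie inside this circle. Hence, uniformly for bounded $t$,
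\begin{equation*}
\sigma(t/\kappa_0)=\frac1{2\pi i}\oint_{|\zeta|=1}e^{\zeta t}\beta(\kappa_0\zeta)\frac{\dd\zeta}\zeta\ \to\ \sum_{j\ge0}\frac{(-t)^j}{(j!)^2}=\Bes_0(2\sqrt t).
\end{equation*}
The identity $\int_0^rr'\Bes_0(r')^2\dd r'=\frac12r^2(\Bes_0(r)^2+\Bes_1(r)^2)$ now gives $\rho\to\Phi(a)$.

The Laplace transform of $t\dot b$ is $\zeta\beta'(\zeta)-(1-\beta(\zeta))$. On the imaginary axis, $|\zeta\beta'(\zeta)|\le Cs/(1+|\zeta|)$ by \eqref{eq:beta}. Plancherel's theorem and $\|b\|^2=\kappa_0$ give $\|t\dot b\|=O(s)$.

For $\zeta=\alpha+i\omega$ with $\alpha>0$, we have $\A^*e^{-\zeta\cdot}=\beta(\zeta)e^{-\zeta\cdot}$, and so $\|\Pi e^{-\zeta\cdot}\|^2=(1-|\beta(\zeta)|^2)/(2\alpha)$. Apply Plancherel's theorem to each $e^{-\alpha t}\tau_j(t)$ and substitute $\omega=\sqrt{\kappa_0}\,r$. This gives
\begin{equation*}
\int_0^\infty e^{-2\alpha t}\frac{\kappa(t)}{\sqrt{\kappa_0}}\dd t=\frac1{4\pi\alpha}\int_{\mathbb R}\big(1-|\beta(\alpha+i\sqrt{\kappa_0}\,r)|^2\big)\dd r\ \to\ \frac1{4\pi\alpha}\int_{\mathbb R}\big(1-e^{-2\alpha/r^2}\big)\dd r=\frac1{\sqrt{2\pi\alpha}} .
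\end{equation*}
Here \eqref{eq:mod} provides the pointwise limit and the majorant $\min(1,C/r^2)$. The right-hand side is the Laplace transform of $1/(\pi\sqrt t)$ at $2\alpha$. Convergence of the Laplace transforms of nonnegative measures implies convergence of their distribution functions at the continuity points of the limit \cite[Sec.~XIII.1]{Feller}. Since $\kappa$ is monotone and $1/(\pi\sqrt t)$ is continuous, the densities converge locally uniformly.
\end{proof}

Without constraints, \eqref{eq:upsol} shows that one can take $\epsilon\le C|\Theta|^2\to0$. The first statement of part 3) therefore follows from Prop.~\ref{P:closed} and Prop.~\ref{P:limits}. In the remaining case $\Theta=0$, so the gap has a different origin and a separate argument is needed.

\begin{proposition}\label{P:graze}
Let Assumptions A3) and G1)--G3) hold, and let $\kappa_0\delta\to a\in[0,\infty)$. Then $\limsup_{\eta\downarrow0}|R-\Phi(a)|\to0$ as $s\to\infty$.
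\end{proposition}
\begin{proof}
Let $\nu\T u\le h$, with $|\nu|=1$ and $h>0$, be the inequality that is active at $T$. Rescale $\eta$ so that $x_0=(1+\eta/h)\bar x$. Assumption G2) gives $\Theta=0$ and $W_s=W$. By \eqref{eq:square} and \eqref{eq:member}, the plan at $x_k$ corresponds to the element $v_k$ of least norm in
\begin{equation*}
N:=\Big\{v\in V^m:\int_0^\infty HBv\dd t=0\Big\}
\end{equation*}
that respects the input constraints. Since $S_\delta v_k$ is feasible at the next step,
\begin{equation}\label{eq:tail}
\sum_{j\ge k}\|v_j\|_\delta^2\le\|v_k\|^2 .
\end{equation}
Fix $r_*\in(0,T)$. Let $r_k:=T-t_k$, and let $k_*$ be the last index with $r_k\ge r_*$. Below, constants may depend on $r_*$, and estimates are uniform in $k\le k_*$.

\emph{The active constraint.} Let $\gamma(t):=-B\T e^{F\T(T-t)}K\T\nu$ for $t\le T$ and $\gamma(t):=0$ for $t>T$. Suppose that the closed loop has used $v$ until $t_k$ and continues with $\eta w$, $w\in N$. Then
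\begin{equation}\label{eq:active}
\nu\T u(T)-h=\eta\Big(1+\frac1\eta\int_0^{t_k}\gamma\T v\dd t+\langle\psi_k,w\rangle\Big),
\end{equation}
where $\psi_k\in N$ represents the functional $w\mapsto\nu\T w(r_k)+\langle S_{t_k}\gamma,w\rangle$. Projecting onto $N$ gives
\begin{equation}\label{eq:psi}
\psi_k=\nu\,\tau\T\tau(r_k)+\Pi S_{t_k}\gamma-B\T H\T W^{-1}\Big(H(r_k)B\nu+\int_0^\infty HB\,S_{t_k}\gamma\dd t\Big).
\end{equation}
The first term has norm $\kappa(r_k)^{1/2}$, which is of exact order $s^{1/4}$ by Prop.~\ref{P:limits}. The second term has bounded norm. For the third term, $\|HB\|\le C$ because $W_s=W$. Together with $\dot H=-bI-FH$ and $\|b\|^2_{[r,\infty)}=\kappa(r)$, this gives
\begin{equation*}
|H(r_k)B|^2\le C\|HB\|\,\|\dot HB\|_{[r_k,\infty)}\le C\big(1+\kappa(r_k)^{1/2}\big)=O(s^{1/4}).
\end{equation*}
The bracket in \eqref{eq:psi} is therefore $O(s^{1/8})$, and
\begin{equation}\label{eq:psinorm}
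\|\psi_k\|^2=(1+o(1))\,\kappa(r_k)\qquad\text{as }s\to\infty .
\end{equation}

\emph{The limit $\eta\downarrow0$.} Fix a large $s$, so that $\psi_k\ne0$. We claim that for $k\le k_*$
\begin{equation}\label{eq:w}
\frac{v_k}\eta\to w_k:=-\max(\alpha_k,0)\frac{\psi_k}{\|\psi_k\|^2},\qquad\alpha_k:=1+\sum_{j<k}\int_0^\delta\gamma(t_j+t)\T w_j(t)\dd t .
\end{equation}
Assume this for the preceding steps, and take $w\in N$ with $\alpha_k+\langle\psi_k,w\rangle<0$. The input that belongs to $\eta w$ is $S_{t_k}\bar u+\eta\omega_\eta$, where $\omega_\eta$ converges uniformly to a bounded continuous function $\omega$. By \eqref{eq:active}, $\nu\T\omega<0$ near $r_k$. The other inequalities are inactive there, and elsewhere $S_{t_k}\bar u$ keeps a positive distance from the boundary of $\mathcal U$. Hence $\eta w$ is feasible for small $\eta$. This shows that $\limsup\|v_k\|/\eta\le\|w_k\|$. Conversely, by \eqref{eq:active}, every limit point of $v_k/\eta$ lies in the half-space $\alpha_k+\langle\psi_k,\cdot\rangle\le0$ of $N$, whose unique element of least norm is $w_k$. This proves \eqref{eq:w}.

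For problem \eqref{eq:inf}, let $v$ equal $-2\eta\nu$ on an arbitrarily short interval around $T$ and zero elsewhere. The same reasoning shows that this is feasible for small $\eta$. Hence $J_\infty=\frac12x_0\T Px_0+o(\eta^2)$. By \eqref{eq:square} and \eqref{eq:tail}, all limit points of $R$ as $\eta\downarrow0$ lie in
\begin{equation}\label{eq:interval}
\left[\frac{L}{\|w_0\|^2},\ \frac{L+\|w_{k_*}\|^2}{\|w_0\|^2}\right],\qquad L:=\sum_{k<k_*}\|w_k\|_\delta^2 .
\end{equation}

\emph{The limit $s\to\infty$.} By \eqref{eq:tail}, $|\alpha_k-1|\le\|\gamma\|\,\|w_0\|=\|\gamma\|/\|\psi_0\|\to0$. With \eqref{eq:psinorm} and Prop.~\ref{P:limits}, it follows that
\begin{equation}\label{eq:three}
\kappa(T)\|w_0\|^2\to1,\qquad\kappa(T)\|w_{k_*}\|^2\to\sqrt{r_*/T},\qquad L=(1+o(1))\sum_{k<k_*}\frac{\|\psi_k\|_\delta^2}{\kappa(r_k)^2}.
\end{equation}
We estimate the three terms of \eqref{eq:psi} on $[0,\delta]$. By $\Pi=I-\A\A^*$ and \eqref{eq:energy},
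\begin{equation*}
\|\Pi S_{t_k}\gamma\|_\delta\le\|\gamma\|_{[t_k,t_{k+1}]}+\|\A^*\gamma\|_{[t_k,t_{k+1}]},
\end{equation*}
so the squared norms of the second terms add up to at most $4\|\gamma\|^2$. The derivation of \eqref{eq:H} gives $\|H\|_\delta^2\le C\delta$. Since $k_*\delta\le T$, the squared norms of the third terms add up to $O(s^{1/4})$.

By \eqref{eq:ker}, the function $\tau\T\tau(r_k)$ agrees on $[0,\delta]$ with $\A$ applied to $b(r_k-\cdot)$. Let $I_k:=[r_{k+1},r_k]$. The function $b(r_k-\cdot)$ differs from a constant by at most $\delta\|\dot b\|_{I_k}$ in the norm $\|\cdot\|_\delta$, and $\A$ multiplies this norm of a constant by $\sqrt\rho$. Hence
\begin{equation*}
\Big|\,\|\tau\T\tau(r_k)\|_\delta-\sqrt\rho\,\|b\|_{I_k}\Big|\le2\delta\|\dot b\|_{I_k}.
\end{equation*}
The squares of the right-hand sides add up to at most $4\delta^2\|t\dot b\|^2/r_*^2=O(1)$. Altogether, the sequences $\|\psi_k\|_\delta$ and $\sqrt\rho\,\|b\|_{I_k}$, $k<k_*$, have Euclidean distance $O(s^{1/8})$. After multiplication by $\kappa(T)^{1/2}/\kappa(r_k)=O(s^{-1/4})$, this distance tends to zero.

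Finally, $\|b\|_{I_k}^2=\kappa(r_{k+1})-\kappa(r_k)$ and $\kappa(r_{k+1})/\kappa(r_k)\to1$. The remaining sum therefore telescopes:
\begin{equation*}
\kappa(T)\sum_{k<k_*}\frac{\|b\|_{I_k}^2}{\kappa(r_k)^2}=(1+o(1))\,\kappa(T)\sum_{k<k_*}\Big(\frac1{\kappa(r_k)}-\frac1{\kappa(r_{k+1})}\Big)\ \to\ 1-\sqrt{r_*/T}.
\end{equation*}
Thus $\kappa(T)L\to\Phi(a)(1-\sqrt{r_*/T})$. By \eqref{eq:three}, both endpoints of \eqref{eq:interval} converge to numbers within $\sqrt{r_*/T}$ of $\Phi(a)$. Since $r_*$ is arbitrary, the proposition follows.
\end{proof}

This completes the proof of Thm.~\ref{T:main}. One may still hope that a basis outside Assumption A3) makes $\rho$ very small. The last proposition shows how far this can go.

\begin{proposition}\label{P:floor}
For every $\delta>0$ and every basis satisfying Assumptions A1) and A2),
\begin{equation*}
\rho\ge\frac1{\pi^2(s+1/2)} .
\end{equation*}
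The span of $e^{-t/\delta},e^{-2t/\delta},\dots,e^{-st/\delta}$ achieves $\rho<1/s$.
\end{proposition}
\begin{proof}
The integration operator $\mathcal I$ on $L^2(0,\delta)$ has the singular values $\delta/(\pi(j-\frac12))$, $j\ge1$. By \eqref{eq:energy}, $\|\A\mathcal If\|_\delta=\|\mathcal If\|_\delta$ on a subspace of codimension at most $s$. By the min-max principle, the $j$th singular value of $\A\mathcal I$ is at least the $(j+s)$th singular value of $\mathcal I$. The operator $\A\mathcal I$ is convolution with $\sigma$, and computing its Hilbert--Schmidt norm gives
\begin{equation*}
\delta^2\rho\ge\int_0^\delta(\delta-t)\sigma(t)^2\dd t\ge\sum_{j>s}\frac{\delta^2}{\pi^2(j-1/2)^2}\ge\frac{\delta^2}{\pi^2(s+1/2)} .
\end{equation*}
For the given span, $\sigma(t)=L_s(2e^{-t/\delta}-1)$, where $L_s$ is the Legendre polynomial. Indeed, the two Laplace transforms have the same zeros and poles and behave like $1/\zeta$ at infinity. Bernstein's inequality $L_s(\cos\phi)^2\le2/(\pi s\sin\phi)$, \cite[Thm.~7.3.3]{Szego}, gives
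\begin{equation*}
\rho\le\frac1{\pi s}\int_{1/e}^1\frac{\dd r}{r^{3/2}(1-r)^{1/2}}=\frac{2\sqrt{e-1}}{\pi s}<\frac1s .\qedhere
\end{equation*}
\end{proof}

In the setting of part 2), it follows that $R\ge1/(4\pi^2(s+\frac12))$ whenever $\delta$ and $s\epsilon$ are below a constant that depends only on the plant. In this range, replanning with the first approximation reduces the gap by at most a factor of order $s$, whatever the basis.

\section{Conclusion}
For a fixed time-shift invariant basis, fast replanning improves on the first plan only through steps at which the closed loop meets a constraint or approaches the boundary of the feasible set. For large bases with poles in a compact set, the fraction of the gap that remains is asymptotically $\Phi(\delta|\tau(0)|^2)$, both without constraints and for a barely active input constraint. Without constraints, the approximation that was designed as a lower bound is the better controller in this limit.

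Several questions remain open. For input constraints that are more than barely active, Prop.~\ref{P:uniform} bounds the gain of the unsaturated steps on the same time scale, but we have not proved that the function $\Phi$ applies. We have also not determined the gain of the saturated steps. The second approximation does not enforce constraints pointwise, so its use as a constrained controller would need a safeguard. Finally, all results concern the nominal plant and do not account for the value of fast sampling against disturbances.

\end{document}
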